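\documentclass[authoryear,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Variance Bound for Scrambled Nets of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the integral of $\varphi\in L^2[0,1)^s$ be estimated by averaging $\varphi$ over the first $N$ points of a scrambled $(t,s)$-sequence in base $b\geq 2$. M.~Gerber (2015, \emph{J. Complexity}, 31 (6), 798--816) obtained a bound on the variance of this estimate which is valid for every $N$ and is of order $o(N^{-1})$. We give a short proof of his theorem, starting from the definition of scrambling and using no earlier estimate of the gain coefficients. The argument writes each gain coefficient as a squared norm, that of an orthogonal projection of a vector of box counts. It yields a stronger inequality, in which a single term of the original bound remains and the constant is lowered to $b^t(b/(b-1))^{s-1}$. The convergence rates for square integrable integrands, for smooth integrands and for integrands that vary with $N$ then follow in a few lines each.
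\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $\varphi\in L^2[0,1)^s$, the integral $I(\varphi)=\int_{[0,1)^s}\varphi(\bx)\,\mathrm{d}\bx$ is commonly approximated by the average $I(P^N,\varphi)=N^{-1}\sum_{n=0}^{N-1}\varphi(\bx^n)$ over a point set $P^N=\{\bx^n\}_{n=0}^{N-1}$. With independent uniform points the variance of this average is $\sigma^2/N$, where $\sigma^2=I(\varphi^2)-I(\varphi)^2$. With the first $N$ points of a $(t,s)$-sequence in base $b$, randomized by the nested scrambling of \citet{Owen1995}, the variance is $o(N^{-1})$. \citet{Owen1997,Owen1998} proved this for sizes $N=\lambda b^m$ with $1\leq\lambda<b$.

\citet[Theorem 1]{Gerber2015} removed the restriction on $N$ by means of an explicit variance bound, which he then applied to sequential quasi-Monte Carlo. His proof cuts the point set into nets of different sizes, following the base $b$ digits of $N$. Owen's estimates are applied to each net, the covariances between nets are controlled by the Cauchy--Schwarz inequality, and the resulting multiple sums are rearranged through repeated use of an auxiliary lemma.

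The purpose of this note is to prove that theorem more simply. We decompose the integrand first, so that only one block length matters for each Haar component. Complete blocks of that length put the same number of points in every box on which the component is constant, and so contribute nothing. The last, incomplete block puts at most $b^t$ points in each box, and this fact alone bounds its contribution. Covariances between nets never appear, and the cases $t=0$ and $t>0$ are handled together.

Several ingredients come from earlier work. The expansion of the variance in gain coefficients is due to \citet{Owen1997}; we include a derivation for completeness. The idea of discarding complete blocks one component at a time, and then concluding by dominated convergence, is used by \citet{OwenPan2024} for Halton points. \citet[Theorem 3.2 and Remark 3.5]{Suzuki2025} extends their analysis to $(0,s)$-sequences, and his results contain the case $t=0$ of our Lemma~\ref{lem:count}. These two papers are the closest to ours. They rest on an exact formula for the number of pairs of points sharing a box, followed by a monotonicity argument and an induction on the number of coordinates. For $t>0$ these pair counts are no longer determined by $N$, and we replace all three steps by one inequality for orthogonal projections. \citet{Gerber2015} also reports an unpublished direct proof by Owen of the $o(N^{-1})$ rate, which we have not seen.

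The constant $b^t(b/(b-1))^{s-1}$ that comes out of the proof is known for nets of size $b^m$ in three cases: for $t=0$ \citep{Owen1997}, in base 2 \citep[who also trace it to the work of Niederreiter and Pirsic]{PanOwen2023}, and for digital nets in a prime power base \citep{GodaSuzuki2023}. For unrestricted $N$, \citet{HickernellYue2001} bound the gain coefficients by $b^{t+1}((b+1)/(b-1))^{s+1}$. We have not found the smaller constant in the literature for $t>0$ and unrestricted $N$. None of these estimates is used below.

Section~\ref{sec:background} fixes the notation and recalls Gerber's inequality. Section~\ref{sec:res} states the main result and derives the convergence rates for a fixed integrand. Section~\ref{sec:size} treats integrands that vary with $N$, and Section~\ref{sec:conc} is a summary. The complete proof of the main result is in \ref{app:thm}.

\section{Background}\label{sec:background}

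Fix integers $b\geq 2$, $s\geq 1$ and $t\geq 0$, and let $\mathbb{N}=\{0,1,\dots\}$. A $b$-ary interval of level $i\in\mathbb{N}$ is a set $[ab^{-i},(a+1)b^{-i})$ with $a\in\{0,\dots,b^i-1\}$. For $\bd\in\mathbb{N}^s$, write $|\bd|=d_1+\dots+d_s$ and let $\mathcal{E}_{\bd}$ be the collection of the $b^{|\bd|}$ boxes whose $j$-th side is a $b$-ary interval of level $d_j$ for every $j$. A sequence $(\bx^n)_{n\geq0}$ in $[0,1)^s$ is a $(t,s)$-sequence in base $b$ if, for all $\bd\in\mathbb{N}^s$ and $a\in\mathbb{N}$,
\begin{equation}\label{eq:ts}
\text{each }E\in\mathcal{E}_{\bd}\text{ contains }\bx^n\text{ for exactly }b^t\text{ indices }n\in\big[ab^{t+|\bd|},(a+1)b^{t+|\bd|}\big).
\end{equation}
A $(0,s)$-sequence can exist only when $s\leq b$ \citep[Corollary 4.36]{DickPillichshammer2010}.

The scrambling of \citet{Owen1995} acts on base $b$ expansions. In coordinate $j$, the $i$-th digit is replaced by its image under a uniform random permutation of $\{0,\dots,b-1\}$ indexed by $j$ and by the $i-1$ preceding original digits. All these permutations are independent, and the same family is used for all points. We write $\tilde{\bx}$ for the image of $\bx$, and $\tilde P^N=\{\tilde{\bx}^n\}_{n=0}^{N-1}$. The digits of $\tilde{\bx}$ are independent and uniform, so $\tilde{\bx}$ is uniform on $[0,1)^s$.

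Next we recall the Haar decomposition. Let $W_0$ be the space of constant functions on $[0,1)$. For $i\geq1$, let $W_i$ consist of the functions that are constant on the $b$-ary intervals of level $i$ and have integral zero on each one of level $i-1$. Since step functions are dense, $L^2[0,1)^s$ is the orthogonal sum of the spaces $W_{\bd}=W_{d_1}\otimes\dots\otimes W_{d_s}$. If $\nu_{\bd}$ denotes the component of $\varphi$ in $W_{\bd}$ and $\sigma_{\bd}^2=I(\nu_{\bd}^2)$, then
\[
\varphi=I(\varphi)+\sum_{\bd\neq0}\nu_{\bd},\qquad \sigma^2=\sum_{\bd\neq0}\sigma^2_{\bd}.
\]
Owen and Gerber label these components by $u=\{j:d_j>0\}$ and $\kappa=(d_j-1)_{j\in u}$. Thus $\sigma^2_{u,\kappa}=\sigma^2_{\bd}$ and $|u|+|\kappa|=|\bd|$.

In that notation, Theorem 1 of \citet{Gerber2015} asserts that, for $b^k\leq N<b^{k+1}$,
\begin{multline}\label{eq:gerber}
\var\big(I(\tilde P^N,\varphi)\big)\leq\frac{2\Gamma^{(b)}_{t,s}}{N}\bigg\{(1+c_b)B^{(k)}_t\\
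+c_b\Big[B^{(k)}_{t+1}+\sum_{|u|>0}b^{-\frac{k-1-t-|u|}{2}}\sum_{|\kappa|\leq k-1-t-|u|}b^{\frac{|\kappa|}{2}}\sigma^2_{u,\kappa}\Big]\bigg\}+b^{2t}\frac{\sigma^2}{N^2}.
\end{multline}
Here $c_b=(b-1)^{1/2}/(b^{1/2}-1)$, $\Gamma^{(b)}_{0,s}=e$, $\Gamma^{(b)}_{t,s}=b^t((b+1)/(b-1))^s$ for $t>0$, and
\begin{equation}\label{eq:B}
B^{(k)}_c=\sum_{|u|>0}\Big(\sum_{|\kappa|>k-c-|u|}\sigma^2_{u,\kappa}+\sum_{|\kappa|\leq k-c-|u|}b^{c+|u|+|\kappa|-k}\sigma^2_{u,\kappa}\Big)
=\sum_{\bd\neq0}\min\big\{1,b^{c+|\bd|-k}\big\}\sigma^2_{\bd}.
\end{equation}

\section{Quadratures based on the first $N$ points of a scrambled sequence}\label{sec:res}

\subsection{Error bounds}

Our main result is the following (see \ref{app:thm} for the proof).

\begin{thm}\label{thm:main}
Let $\varphi\in L^2[0,1)^s$, let $\tilde P^N$ consist of the first $N\geq1$ points of a scrambled $(t,s)$-sequence in base $b\geq2$, and put $\gamma=b^t(b/(b-1))^{s-1}$. Then
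\begin{equation}\label{eq:main}
\var\big(I(\tilde P^N,\varphi)\big)\leq\frac{\gamma}{N}\sum_{\bd\neq0}\min\Big\{1,\frac{b^{t+|\bd|}}{N}\Big\}\sigma^2_{\bd}.
\end{equation}
In particular, for $b^k\leq N<b^{k+1}$ the variance is at most $\Gamma^{(b)}_{t,s}B^{(k)}_t/N$, and \eqref{eq:gerber} holds.
\end{thm}

So only the first term on the right of \eqref{eq:gerber} is needed, and it may be divided by $2(1+c_b)$. The weights in \eqref{eq:main} also give the convergence rate directly, without Kronecker's lemma.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, $\var(I(\tilde P^N,\varphi))=o(N^{-1})$ as $N\to\infty$. Moreover, $\var(I(\tilde P^N,\varphi))\leq\gamma\sigma^2/N$ for every $N\geq1$, and $\gamma<e$ when $t=0$.
\end{cor}

\begin{proof}
Each weight $\min\{1,b^{t+|\bd|}/N\}$ is at most 1 and tends to 0, while $\sum_{\bd\neq0}\sigma^2_{\bd}=\sigma^2<\infty$. This gives the bound and, by dominated convergence, the rate. If $t=0$, then $s\leq b$ and
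\begin{equation}\label{eq:e}
\gamma\leq\Big(1+\frac{1}{b-1}\Big)^{b-1}<e.\qedhere
\end{equation}
\end{proof}

For $t=0$, Corollary 1 of \citet{Gerber2015} has the constant $e(3+2\sqrt2)$, and the improvement to $e$ is already contained in \citet{Suzuki2025}. We show in \ref{app:sharp} that, for any $t\geq0$, the constant $\gamma$ in Theorem~\ref{thm:main} cannot be reduced if $b$ and $s$ are such that a $(0,s)$-sequence exists.

\subsection{Smooth integrands}

Keeping the second argument of the minimum in \eqref{eq:main} recovers Proposition 1 of \citet{Gerber2015}, with an explicit constant and under a weaker hypothesis.

\begin{prop}\label{prop:smooth}
In the setting of Theorem~\ref{thm:main}, for every $N\geq1$,
\[
\var\big(I(\tilde P^N,\varphi)\big)\leq\frac{\gamma b^t}{N^2}\sum_{\bd\neq0}b^{|\bd|}\sigma^2_{\bd}.
\]
The series converges, in particular, when $\sigma^2_{\bd}=O(b^{-2|\bd|})$.
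\end{prop}

\begin{proof}
The inequality is immediate from \eqref{eq:main}, and $\sum_{\bd\in\mathbb{N}^s}b^{-|\bd|}=(b/(b-1))^s<\infty$.
\end{proof}

\section{Integrands that vary with the quadrature size}\label{sec:size}

In sequential algorithms the function to be integrated is built from earlier samples, and hence changes with $N$. The application of \eqref{eq:gerber} to such algorithms in \citet{Gerber2015} goes through his Corollary 2, which we now deduce from \eqref{eq:main}.

\begin{cor}\label{cor:phiN}
Let $\tilde P^N$ be as in Theorem~\ref{thm:main}. For $N\geq1$, let $\varphi_N\in L^2[0,1)^s$ have variance $\sigma_N^2=\sum_{\bd\neq0}\sigma^2_{N,\bd}$. Suppose that each $\sigma^2_{N,\bd}$ has a limit $\sigma^2_{\bd}$ as $N\to\infty$, and that $\sigma^2_N\to\sum_{\bd\neq0}\sigma^2_{\bd}<\infty$. Then $\var(I(\tilde P^N,\varphi_N))=o(N^{-1})$.
\end{cor}

\begin{proof}
For every integer $m\geq1$, inequality \eqref{eq:main} gives
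\[
\frac{N}{\gamma}\var\big(I(\tilde P^N,\varphi_N)\big)\leq\frac{b^{t+m}}{N}\sigma^2_N+\Big(\sigma^2_N-\sum_{0<|\bd|\leq m}\sigma^2_{N,\bd}\Big).
\]
As $N\to\infty$ the right-hand side tends to $\sum_{|\bd|>m}\sigma^2_{\bd}$, which is arbitrarily small for large $m$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The variance bound for scrambled nets of arbitrary size is a consequence of two facts:
\begin{enumerate}
\item after scrambling, the variance contributed by a Haar component is proportional to the squared norm of a projection of the box counts, and this projection annihilates constant vectors;
\item for any initial segment of a $(t,s)$-sequence, the box counts differ from a constant vector by a vector with entries in $[0,b^t]$.
\end{enumerate}
The randomization enters only through the joint law of two scrambled points. The results therefore also hold for any scheme with the same pairwise laws, such as the linear scrambling with digital shift of \citet{Matousek1998} in a prime base.

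\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

For $x,y\in[0,1)$, let $\delta_i(x,y)$ equal 1 if $x$ and $y$ lie in the same $b$-ary interval of level $i$, and 0 otherwise. Put $\rho_0=1$ and $\rho_i=(b\delta_i-\delta_{i-1})/(b-1)$ for $i\geq1$, and define
\[
\rho_{\bd}(\bx,\by)=\prod_{j=1}^s\rho_{d_j}(x_j,y_j),\qquad G_{\bd}=\sum_{n,n'=0}^{N-1}\rho_{\bd}(\bx^n,\bx^{n'}).
\]
The ratio $G_{\bd}/N$ is Owen's gain coefficient. The first lemma is his variance formula, which holds for any point set.

\begin{lem}[\citealp{Owen1997}]\label{lem:owen}
$\var\big(I(\tilde P^N,\varphi)\big)=N^{-2}\sum_{\bd\neq0}G_{\bd}\,\sigma^2_{\bd}$.
\end{lem}

\begin{proof}
Let $x,y\in[0,1)$ share exactly $p<\infty$ leading digits. Given $\tilde x$, the first $p$ digits of $\tilde y$ are those of $\tilde x$, the next is uniform among the $b-1$ values not taken by that of $\tilde x$, and the later ones are independent and uniform. Thus $\tilde y$ is conditionally uniform on $J_p\setminus J_{p+1}$, where $J_l$ is the $b$-ary interval of level $l$ containing $\tilde x$. The mean over $J_l$ of a function $g\in W_i$ is $g(\tilde x)$ if $l\geq i$, and 0 otherwise. Hence
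\[
\E[g(\tilde y)\mid\tilde x]=\frac{b\,\mathbb{I}(p\geq i)-\mathbb{I}(p+1\geq i)}{b-1}\,g(\tilde x)=\rho_i(x,y)\,g(\tilde x).
\]
The two ends of this identity also agree when $x=y$, since then $\tilde y=\tilde x$ and $\rho_i(x,y)=1$.

The coordinates are scrambled independently and $W_{\bd}$ is spanned by product functions, so $\E[\nu_{\bd}(\tilde{\by})\mid\tilde{\bx}]=\rho_{\bd}(\bx,\by)\nu_{\bd}(\tilde{\bx})$ for all $\bx,\by\in[0,1)^s$. Since $\tilde{\bx}$ is uniform, it follows that
\[
\E\big[\varphi(\tilde{\bx})\nu_{\bd}(\tilde{\by})\big]=\rho_{\bd}(\bx,\by)\,I(\varphi\nu_{\bd})=\rho_{\bd}(\bx,\by)\,\sigma^2_{\bd}.
\]
Since $\tilde{\by}$ is uniform, $\sum_{\bd\neq0}\nu_{\bd}(\tilde{\by})$ converges in mean square to $\varphi(\tilde{\by})-I(\varphi)$. Therefore $\mathrm{Cov}(\varphi(\tilde{\bx}),\varphi(\tilde{\by}))=\sum_{\bd\neq0}\rho_{\bd}(\bx,\by)\sigma^2_{\bd}$, and we sum over all pairs of points.
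\end{proof}

The second lemma is the main step.

\begin{lem}\label{lem:count}
Let $\bd\neq0$, and write $N=qb^{t+|\bd|}+R$ with $q\in\mathbb{N}$ and $0\leq R<b^{t+|\bd|}$. Then $G_{\bd}\leq\gamma R$.
\end{lem}

\begin{proof}
Let $u=\{j:d_j>0\}$. For $j\in u$, lowering $d_j$ by one merges the boxes of $\mathcal{E}_{\bd}$ in groups of $b$, which we call $j$-groups. Let $Q_j$ be the operator on $\mathbb{R}^{\mathcal{E}_{\bd}}=\bigotimes_{l=1}^s\mathbb{R}^{b^{d_l}}$ that subtracts from each entry the mean over its $j$-group. It is an orthogonal projection and it annihilates constant vectors. It acts on the $j$-th factor only, through the matrix with entries $\delta_{d_j}-\delta_{d_j-1}/b=(1-1/b)\rho_{d_j}$. So the $Q_j$ commute, and $Q=\prod_{j\in u}Q_j$ is an orthogonal projection whose entry at the boxes containing $\bx$ and $\by$ is $(1-1/b)^{|u|}\rho_{\bd}(\bx,\by)$. If $c_E$ is the number of indices $n<N$ with $\bx^n\in E$, this gives
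\begin{equation}\label{eq:proj}
(1-1/b)^{|u|}\,G_{\bd}=c^{\top}Qc=\|Qc\|^2.
\end{equation}

The first $N$ points consist of $q$ complete blocks as in \eqref{eq:ts} and $R$ points of the next block. Hence $c_E=qb^t+r_E$, with $0\leq r_E\leq b^t$ and $\sum_Er_E=R$. Fix any $j\in u$. Then $Qc=Qr=QQ_jr$, and so
\begin{equation}\label{eq:chain}
\|Qc\|^2\leq\|Q_jr\|^2=\sum_Er_E^2-\frac1b\sum_{j\text{-groups }F}\Big(\sum_{E\in F}r_E\Big)^2\leq\Big(1-\frac1b\Big)\sum_Er_E^2\leq\Big(1-\frac1b\Big)b^tR,
\end{equation}
where the second inequality uses $r_E\geq0$ and the third uses $0\leq r_E\leq b^t$. By \eqref{eq:proj}, $G_{\bd}\leq b^t(b/(b-1))^{|u|-1}R\leq\gamma R$.
\end{proof}

Since $R\leq\min\{N,b^{t+|\bd|}\}$, the two lemmas give \eqref{eq:main}. If $N\geq b^k$, the sum in \eqref{eq:main} is at most $B^{(k)}_t$ by \eqref{eq:B}. The inequality $\gamma\leq\Gamma^{(b)}_{t,s}$ is clear for $t>0$, and it is the elementary estimate \eqref{eq:e} for $t=0$. The variance is thus at most $\Gamma^{(b)}_{t,s}B^{(k)}_t/N$. As every term on the right of \eqref{eq:gerber} is nonnegative, \eqref{eq:gerber} follows.\qed

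\subsection{Sharpness of the constant}\label{app:sharp}

The following example extends to $t>0$ the one given for $t=0$ by \citet[Corollary 3.6]{Suzuki2025}. Take a $(0,s)$-sequence in base $b$ and repeat each of its points $b^t$ times in succession. The result satisfies \eqref{eq:ts}. Let $\bd=(1,\dots,1)$ and $N=b^{t+s-1}$, so that $R=N$ and $r=c$ in Lemma~\ref{lem:count}.

For every $j$, each $j$-group fills a box of volume $b^{1-s}$, and so contains exactly one of the first $b^{s-1}$ points of the $(0,s)$-sequence. The vector $r$ therefore has a single nonzero entry, equal to $b^t$, in each $j$-group. It follows that $Q_jr=r-b^{t-1}\mathbf{1}$ for every $j$, where $\mathbf{1}$ is the vector of ones. This vector is fixed by all the $Q_j$, and so equals $Qr$. All three inequalities in \eqref{eq:chain} are then equalities, and $G_{\bd}=\gamma N$. By Lemma~\ref{lem:owen}, every $\varphi\in W_{\bd}$ has $\var(I(\tilde P^N,\varphi))=\gamma\sigma^2/N$, which is equality in \eqref{eq:main}.

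\end{document}
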